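# Donsker's Theorem under Local Differential Privacy: A Sharp Threshold and the Exact Minimax Risk Across It

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of a cumulative distribution function (CDF) on $[0,1]$ with bounded density from $n$ users under pure $\epsilon$-local differential privacy (LDP), where $\epsilon$ may depend on $n$. If $\epsilon-3\log\log n\to\infty$, a non-interactive estimator is uniformly within $o_p(n^{-1/2})$ of the empirical CDF, so Donsker's theorem holds. Otherwise no protocol, however interactive, makes the root-$n$ error process tight uniformly over the class. In $L_2$ the threshold is $2\log\log n$. In the critical window $\epsilon=3\log\log n+c+o(1)$, a two-round protocol has a distribution-free Kolmogorov–Smirnov limit. Optimizing this limit gives a variational formula for the minimax uniform risk, with the exact leading constant, for every budget sequence with $n\min(\epsilon^2,1)\to\infty$.

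## 1. Introduction

Sensitive measurements are often collected by parties whom the respondents have no reason to trust. Under LDP, each respondent randomizes her data before releasing it, and even basic statistical tools must be rebuilt. Without privacy, inference for a CDF rests on Donsker's theorem, which yields confidence bands and goodness-of-fit tests.

Liu, Hu and Kong (2024) ask each user one randomized threshold question and fit an isotonic estimator. With $r=\tanh(\epsilon/2)$, their main theorem bounds the $L_2$ error by $\mathcal O_p(r^{-1}n^{-1/3})$ and the uniform error by $\mathcal O_p(r^{-1}n^{-1/3}\log n)$. They obtain pointwise limits. They also point out that their error process is not tight, which leaves them without a Kolmogorov–Smirnov (KS) statistic.

This paper determines, for bounded densities, when root-$n$ process convergence can be restored by any protocol. It also finds the exact risk at the transition, where sampling noise and privacy noise have the same size and compete for the same reports. The resulting formula covers fixed budgets too, where it replaces the uniform bound above by the optimal one.

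### 1.1. Related work

Hierarchical range queries (Cormode et al., 2019) already give root-$n$ accuracy up to logarithms. Edmonds et al. (2020) give nearly matching bounds for non-interactive protocols on finite domains. The closest result is due to Liu, Chang and Hu (2026). For $\epsilon\le1$ and smooth densities, they show that the minimax integrated squared error has order $\log^2(n\epsilon^2)/(n\epsilon^2)$, allowing full interaction. Liu and Hu (2026) calibrate simultaneous quantile intervals by a multiplier bootstrap. In the central model, Bairaktari et al. (2026) prove a $\log^{3/2}$ lower bound for prefix sums. To our knowledge, these works give neither the Donsker threshold nor the risk at it.

Our randomizer combines optimized unary encoding (Wang et al., 2017) with the privacy blanket of Balle et al. (2019). Mixing triangular kernels to obtain a logarithmic covariance is familiar from Bacry and Muzy (2003). The lower bound refines the Fisher information trace bounds of Barnes et al. (2020). It also uses the multiscale second-moment method described by Kistler (2015).

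### 1.2. Outline

Section 2 fixes the privacy model, and Section 3 constructs the protocol. Section 4 states the risk formula, the thresholds and the KS limit. All proofs are in the Appendix.

### 1.3. Notations

We write $e(t)=e^{2\pi it}$, $\iota=\sinh^2(\epsilon/2)$ and $N=nr^2$, and we assume $N\to\infty$. The standard Brownian bridge is $\mathbb B$. The centered Gaussian law with precision operator $A$ is $\gamma_A$. Constants $c,C$ do not depend on $n$ or on the unknown distribution.

## 2. Preliminaries

### 2.1. Local Differential Privacy

**Definition 2.1.** In a *protocol*, users send finitely many public messages. The next speaker is chosen from the public history, and her message depends only on that history, her own value and fresh randomness. The protocol is $\epsilon$-LDP if changing one user's value changes the probability of any transcript event by a factor of at most $e^\epsilon$.

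Users may speak repeatedly, and public randomness is part of the transcript $Z$. Grouping the messages by speaker shows that $Z$ has a conditional density of the form

$$\prod_{i=1}^n g_i(z,x_i),\qquad \operatorname{ess\,sup}g_i(z,\cdot)\le e^\epsilon\operatorname{ess\,inf}g_i(z,\cdot).\tag{1}$$

Our lower bounds use only (1).

### 2.2. The empirical process

Let $\mathbb F_n$ be the empirical CDF of the raw data. Donsker's theorem states that $\sqrt n(\mathbb F_n-F)\Rightarrow\mathbb B\circ F$. The inequality of Dvoretzky, Kiefer and Wolfowitz (DKW, 1956) gives $\mathbb P(\sqrt n\|\mathbb F_n-F\|_\infty>y)\le Ce^{-2y^2}$.

## 3. Methodology

### 3.1. Problem formulation

Fix $B>1$, and let $\mathcal P$ be the set of CDFs on $[0,1]$ with density at most $B$. Users hold i.i.d. values $X_1,\dots,X_n$ from $F\in\mathcal P$. Define

$$R_n=\inf\ \sup_{F\in\mathcal P}\mathbb E\|\widehat F-F\|_\infty,\qquad a_n=\frac{(\log N)^{3/2}}{2\pi\sinh(\epsilon/2)},$$

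where the infimum is over all $\epsilon$-LDP protocols and all estimators. If $\epsilon=3\log\log n+c+o(1)$, then $a_n\to e^{-c/2}/\pi$.

### 3.2. The LDP data collection

Split $(0,1]$ into cells $I_j=((j-1)/m,j/m]$. Write $x\in I_j$ as $x=(j-1+\xi)/m$, and view $\xi=\xi(x)$ as a point of the circle $\mathbb R/\mathbb Z$. Choose $p,\eta\in(0,1)$ and a positive probability vector $\nu$ on the cells. Put

$$T=\lceil\sqrt N\log^2N\rceil,\quad L=\log T,\quad q_j=\frac{p}{(1-p)\nu_j(e^\epsilon-1)},\quad b_j=\lceil1/q_j\rceil .$$

Our choices will satisfy $q_j\le1/2$ for large $n$. Let the law $\lambda_j$ give mass $\eta$ to $b_j$ and spread the remaining mass over $K\in\{b_j,\dots,\lceil TL\rceil\}$ in proportion to $1/K$.

**Definition 3.1 (Randomizer).**

1. With probability $p$ the user is *truthful*, and $J$ is the index of her cell. Otherwise she draws $J\sim\nu$.
2. She draws $K\sim\lambda_J$ and cuts the circle into $K$ equal arcs with a uniform random rotation.
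3. She marks each arc independently with probability $q_J$. If truthful, she also marks the arc containing $\xi(X)$.
4. She releases $J$ and the union $S$ of the marked arcs.

Take as reference the law of the arcs and marks of an untruthful user with $J=j$. Given $X=x$, the outcome has density

$$(1-p)\nu_j+p\,\mathbf 1\{x\in I_j,\ \xi(x)\in S\}/q_j .$$

Its two possible values have ratio $e^\epsilon$, so the randomizer is $\epsilon$-LDP.

### 3.3. The estimator

Let $P_j=\mathbb P(X\in I_j)$ and $f_{jk}=\mathbb E[\mathbf 1\{X\in I_j\}e(-k\xi(X))]$. Two points at distance $u$ share an arc with probability $\mathbb E_{\lambda_j}(1-Ku)_+$. For $k\ne0$, this kernel has Fourier coefficients

$$\omega_{jk}=\frac{\mathbb E_{\lambda_j}[K\sin^2(\pi k/K)]}{\pi^2k^2},\qquad \sum_{k\ne0}\omega_{jk}\le1 .$$

Hence the following estimates are unbiased:

$$\widehat P_j=\frac{n^{-1}\sum_i\mathbf 1\{J_i=j\}-(1-p)\nu_j}{p},\qquad \widehat f_{jk}=\frac{\sum_i\mathbf 1\{J_i=j\}\int_{S_i}e(-ky)\,dy}{np(1-q_j)\omega_{jk}} .$$

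For $x\in I_j$, set

$$\widehat F(x)=\sum_{l<j}\widehat P_l+\xi\widehat P_j+\sum_{0<|k|\le T}\widehat f_{jk}\frac{e(k\xi)-1}{2\pi ik}.\tag{2}$$

### 3.4. Algorithm

We apply Definition 3.1 and (2) in one of three settings. None requires knowledge of $B$.

**Setting A** ($a_n\to\infty$, non-interactive). Take $m=1$, $p=r/(1+r)$ and $\eta=1/(ra_n)$. Then $q_1=1/(e^\epsilon+1)$.

**Setting B** ($a_n\to a\in(0,\infty)$, two rounds). Fix $p\in(0,1)$ and a continuous positive density $h$ on $[0,1]$, with CDF $H$. Take $m=\lceil\log L\rceil$ and $\eta=m^{-1/2}$. First, $\lceil\sqrt n\rceil$ users report their cell by $m$-ary randomized response. Let $\widetilde F_j$ be the fraction of these reports that are at most $j$. The remaining users apply Definition 3.1 with

$$\nu_j=(1-\eta)\{H(\widetilde F_j)-H(\widetilde F_{j-1})\}+\eta/m,$$

and (2) is computed from their reports.

**Setting C$_\kappa$** ($\epsilon-\kappa\log\log n\to\infty$ with $\kappa\in\{2,3\}$, non-interactive). If necessary, lower $\epsilon$ to $\kappa\log\log n+\log\log\log n$. Take $m,\eta$ as in Setting B, $\nu_j=1/m$, and $1-p=(\log n)^{\kappa/2}e^{-\epsilon/2}$.

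The estimator need not be monotone. Clipping it to $[0,1]$ and taking its running maximum gives a CDF, without increasing its uniform distance to any CDF.

## 4. Asymptotic properties

For $a\ge0$ and $p,h,H$ as in Setting B, define

$$M_a(p,h)=\sup_{0\le t\le1}\left\{\frac{|\mathbb B(pt+(1-p)H(t))|}{p}+\frac a2\sqrt{\frac1p+\frac1{(1-p)h(t)}}\right\},\qquad \Psi(a)=\inf_{p,h}\mathbb E M_a(p,h).$$

**Theorem 4.1 (Exact risk at every budget).** *For every sequence $\epsilon=\epsilon_n$ with $nr^2\to\infty$,*

$$R_n=(1+o(1))\,\Psi(a_n)/\sqrt n .$$

*Two rounds suffice to attain this risk. If $a_n\to0$ or $a_n\to\infty$, no interaction is needed.*

The first term of $M_a$ is sampling noise, which favors truthful reports. The second is privacy noise at fine scales, which diverges as $p\to1$. The theorem says that no protocol can trade these terms better than by choosing $p$ and $h$.

We have $\Psi(0)=\mathbb E\|\mathbb B\|_\infty=\sqrt{\pi/2}\,\log2$ and

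$$\max\{a,\ \Psi(0)+a/2\}\le\Psi(a)\le a+2\Psi(0).\tag{3}$$

The bound $\Psi(a)\ge a$ holds because $h(t)\le1$ somewhere, and the upper bound uses $p=1/2$, $h\equiv1$. Moreover, $\Psi$ is nondecreasing and upper semicontinuous, and $\Psi(\lambda a)\le\lambda\Psi(a)$ for $\lambda\ge1$. It is therefore continuous. For fixed $r$, the theorem reads

$$R_n\sim\frac{\sqrt{1-r^2}}{2\pi r}\,\frac{(\log n)^{3/2}}{\sqrt n}.$$

We turn next to the error as a process.

**Theorem 4.2 (Donsker thresholds).**

*(i) If $\epsilon-3\log\log n\to\infty$, then in Setting C$_3$*

$$\sup_{F\in\mathcal P}\mathbb E\sqrt n\,\|\widehat F-\mathbb F_n\|_\infty\to0,$$

*and so $\sqrt n(\widehat F-F)\Rightarrow\mathbb B\circ F$. Otherwise, for any $\epsilon$-LDP protocols and any estimators with values in $D[0,1]$, there are $F_n\in\mathcal P$ under which $\sqrt n(\widehat F-F_n)$ is not tight in $D[0,1]$.*

*(ii) Both statements hold with $2\log\log n$, Setting C$_2$, the $L_2$ norm and the space $L_2[0,1]$.*

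In the critical window, the uniform error has order $n^{-1/2}$ although tightness fails. The KS statistic nevertheless converges.

**Theorem 4.3 (KS limit in the critical window).** *Let $a_n\to a\in(0,\infty)$. In Setting B, under any sequence $F_n\in\mathcal P$,*

$$\sqrt n\,\|\widehat F-F_n\|_\infty\Rightarrow M_a(p,h).$$

For $h\equiv1$, the limit is a scaled and shifted Kolmogorov distribution. If $k_{1-\alpha}$ is the $(1-\alpha)$-quantile of $\|\mathbb B\|_\infty$, then the band

$$\widehat F\pm\frac1{\sqrt n}\left(\frac{k_{1-\alpha}}p+\frac{a_n}{2\sqrt{p(1-p)}}\right)$$

has coverage tending to $1-\alpha$, uniformly over $\mathcal P$.

## 5. Conclusions and future works

For bounded densities, classical uniform inference survives local privacy exactly when $\epsilon-3\log\log n\to\infty$, and $\Psi$ gives the risk on both sides of this threshold and at it. The results are asymptotic, their error terms decay slowly, and we make no finite-sample claims. The reports are also longer than the single bit of Liu, Hu and Kong, whose $L_2$ bound needs no density. It remains open whether the second round is necessary in the critical window, and whether the optimal $h$ has a closed form.

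## References

- Bacry, E. and Muzy, J. F. Log-infinitely divisible multifractal processes. *Comm. Math. Phys.* 236, 2003.
- Bairaktari, K., Dahl, M. E., and Larsen, K. G. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.
- Balle, B., Bell, J., Gascón, A., and Nissim, K. The privacy blanket of the shuffle model. *CRYPTO*, 2019.
- Barnes, L. P., Chen, W.-N., and Özgür, A. Fisher information under local differential privacy. *IEEE J. Sel. Areas Inf. Theory* 1, 2020.
- Brascamp, H. J. and Lieb, E. H. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.
- Chernozhukov, V., Chetverikov, D., and Kato, K. Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45, 2017.
- Cordero-Erausquin, D., Fradelizi, M., and Maurey, B. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.* 214, 2004.
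- Cormode, G., Kulkarni, T., and Srivastava, D. Answering range queries under local differential privacy. *PVLDB* 12, 2019.
- Dvoretzky, A., Kiefer, J., and Wolfowitz, J. Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Ann. Math. Statist.* 27, 1956.
- Edmonds, A., Nikolov, A., and Ullman, J. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.
- Hargé, G. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probab. Theory Related Fields* 130, 2004.
- Kistler, N. Derrida's random energy models. *Lecture Notes in Math.* 2143, 2015.
- Liu, Y., Chang, X., and Hu, Q. Sharp critical rates for locally private distribution estimation. arXiv:2611.01289, 2026.
- Liu, Y. and Hu, Q. Infinite quantiles inference under local differential privacy. arXiv:2611.01353, 2026.
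- Liu, Y., Hu, Q., and Kong, L. Tuning-free estimation and inference of cumulative distribution function under local differential privacy. *ICML*, 2024.
- Wang, T., Blocki, J., Li, N., and Jha, S. Locally differentially private protocols for frequency estimation. *USENIX Security*, 2017.

## Appendix

### Auxiliary results

Besides the inequalities of Anderson and Bernstein and Gaussian concentration, we use four published results.

- **(H)** (Hargé, 2004). Let $\gamma$ be Gaussian and $\mathcal C$ convex. If conditioning $\gamma$ on $\mathcal C$ preserves its mean, then $\int_{\mathcal C}g\,d\gamma\le\gamma(\mathcal C)\int g\,d\gamma$ for every convex $g$.
- **(CFM)** (Cordero-Erausquin et al., 2004). For a symmetric convex set $\mathcal V\subset\mathbb R^D$, the map $t\mapsto\gamma_I(e^{\operatorname{diag}(t)}\mathcal V)$ is log-concave on $\mathbb R^D$.
- **(BL)** (Brascamp and Lieb, 1976). Under a probability density $e^{-V}$ with $\nabla^2V\succeq A\succ0$, we have $\operatorname{Var}g\le\mathbb E\langle A^{-1}\nabla g,\nabla g\rangle$.
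- **(CCK)** (Chernozhukov et al., 2017, Proposition 2.1). Consider $n$ i.i.d. centered vectors in $\mathbb R^D$ whose coordinates are bounded by $\beta\ge1$ and have variances in $[1/2,2]$. Their normalized sum and its Gaussian analogue give every rectangle the same probability, up to $C(\beta^2\log^7(Dn)/n)^{1/6}$.

We also use a *grid bound*. A real trigonometric polynomial $W$ of degree at most $T_0$ satisfies $\|W'\|_\infty\le2\pi T_0\|W\|_\infty$. So it is everywhere within $\|W\|_\infty/\mu$ of its value at the nearest of $\lceil\pi\mu T_0\rceil$ equispaced points.

**Lemma A.1.** *Let $\widetilde\Pi$ have probability density $e^{-V}$ on a Euclidean space, where $\nabla^2V\preceq A$ and $A\succ0$. Let a compact group of orthogonal maps preserve a seminorm $\|\cdot\|_*$, and let $\bar A$ be the average of $A$ over the group. Then every measurable set $\mathcal C$ of $\|\cdot\|_*$-diameter at most $2\rho$ satisfies*

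$$\widetilde\Pi(\mathcal C)\le\gamma_{\bar A}(\|\theta\|_*\le\rho).$$

*Proof.* By taking the closed convex hull and intersecting with large balls, we may assume that $\mathcal C$ is compact and convex with nonempty interior. Choose $z$ maximizing $\gamma_A(\mathcal C-z)$. The first-order condition says that $N(z,A^{-1})$ conditioned on $\mathcal C$ has mean $z$. The density of $\widetilde\Pi$ relative to this Gaussian is log-convex, hence convex. By (H), and then by the symmetry and log-concavity of $\gamma_A$,

$$\widetilde\Pi(\mathcal C)\le\gamma_A(\mathcal C-z)\le\gamma_A\big((\mathcal C-\mathcal C)/2\big)\le\gamma_A(\mathcal V),\qquad \mathcal V=\{\|\theta\|_*\le\rho\}.$$

Any two positive definite forms $A_1,A_2$ are diagonal in a common basis. In that basis, Anderson's inequality and (CFM) give

$$\gamma_{(A_1+A_2)/2}(\mathcal V)\ge\gamma_{(A_1A_2)^{1/2}}(\mathcal V)\ge\{\gamma_{A_1}(\mathcal V)\gamma_{A_2}(\mathcal V)\}^{1/2}.$$

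By continuity, $\{A':\gamma_{A'}(\mathcal V)\ge\gamma_A(\mathcal V)\}$ is convex. It contains the orbit of $A$, and therefore contains $\bar A$. ∎

**Lemma A.2.** *Let $\ell\to\infty$ and $\log(1+k_0)=o(\ell)$. Let $G$ be a centered stationary Gaussian process on the circle with covariance*

$$\sum_{k_0<|k|\le e^\ell}\frac{e(ky)}{(2\pi k)^2\alpha_k},\qquad \alpha_k=\alpha_{-k}\ge\frac{c_0\mathcal N}{\ell|k|},\qquad\sum_k\alpha_k\le\mathcal N,$$

*where $c_0>0$ is fixed. Then, uniformly in $(\alpha_k)$,*

$$\max G\ge(1-o_p(1))\frac{\sqrt2\,\ell^{3/2}}{\pi\sqrt{\mathcal N}}.$$

*Proof.* Rescale so that $\mathcal N=1$, and fix an integer $\Lambda$. Cut the frequencies at $|k|=e^{l\ell/\Lambda}$ to write $G=G_1+\dots+G_\Lambda$ with independent terms. Let block $l$ have variance $v_l$, correlation function $\rho_l$, and total precision $s_l=\sum\alpha_k$.

Cauchy–Schwarz gives $v_l\ge(1-o(1))(\ell/\pi\Lambda)^2/s_l$. Put $u=\sqrt{2\ell/\Lambda}$. Since $\sum s_l\le1$, convexity gives

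$$u\sum_l\sqrt{v_l}\ge(1-o(1))\sqrt2\,\ell^{3/2}/\pi .$$

The lower bound on $\alpha_k$ gives $v:=\sum v_l\le C\ell^2$, with $C$ independent of $\Lambda$. With Parseval's identity and Chebyshev's inequality, it also gives

$$\operatorname{Leb}\{\rho_l>1/\Lambda\}\le C_\Lambda e^{-(l-1)\ell/\Lambda}.$$

Let $Y$ be the measure of the set where $G_l\ge u\sqrt{v_l}$ for all $l$. Then $\mathbb EY=e^{-\ell+o(\ell)}$. The probability that block $l$ passes its threshold at two points at lag $y$ is at most $e^{-u^2/2}$. If $\rho_l(y)\le1/\Lambda$, considering the sum of the two values improves this to $e^{-u^2(1-1/\Lambda)}$.

Let $l(y)$ be the last block with $\rho_l(y)>1/\Lambda$, or zero if there is none. Then

$$\mathbb EY^2\le\int e^{-2\ell+2\ell/\Lambda+l(y)\ell/\Lambda}\,dy\le C_\Lambda e^{-2\ell+3\ell/\Lambda}.$$

So $\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2\ge e^{-4\ell/\Lambda}$ for large $\ell$. Gaussian concentration now yields

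$$\mathbb E\max G\ge u\sum_l\sqrt{v_l}-\sqrt{8v\ell/\Lambda},\qquad \max G=\mathbb E\max G+\mathcal O_p(\ell).$$

Let $\Lambda\to\infty$. ∎

### Expansion of the estimator

In Setting B we condition on the first round, and write $n$ also for the asymptotically equal size of the second round. Put $Q_j=pP_j+(1-p)\nu_j$ and

$$\sigma_j^2=\frac{q_jQ_j}{p^2(1-q_j)}=\frac{1}{(1-q_j)(e^\epsilon-1)}\left(\frac1p+\frac{P_j}{(1-p)\nu_j}\right),\qquad\zeta_j=\frac{\sigma_j(\log N)^{3/2}}{2\pi}.\tag{4}$$

Let $\zeta=\max\zeta_j$ and $Q=\max Q_j\ge1/m$. In every setting $L\sim\frac12\log N$ and, for large $n$,

$$m\le1+\log L,\quad p\ge cr,\quad L^{-2}\le\eta=o(1),\quad Q_j\ge cm^{-2},\quad2\le1/q_j\le L^4 .$$

**Lemma A.3.** *Let $\Delta$ linearly interpolate the errors $\widehat F(j/m)-F(j/m)$, and let*

$$W_j(\xi)=\sum_{b_j/2<|k|\le T}(\widehat f_{jk}-f_{jk})\frac{e(k\xi)}{2\pi ik}.$$

*Then $\widehat F(x)-F(x)=\Delta(x)+W_j(\xi)-W_j(0)+\mathcal R(x)$ on $I_j$. Uniformly over $\mathcal P$:*

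1. $n\operatorname{Var}W_j(\xi)=(1+o(1))\sigma_j^2L^2/\pi^2$, *and* $\sqrt n\,\mathbb E\max_j|W_j(0)|=o(\zeta)$.
2. $\mathbb E\max_j(\sqrt n\|W_j\|_\infty-\zeta_j)_+=o(1+\zeta)$.
3. $\sqrt n\,\mathbb E\|\mathcal R\|_\infty\le Cp^{-1}\sqrt{Q\log(2m)/\eta}+o(1/r)$.

*Proof.* Drop the index $j$ from $q,b,\omega$. We first claim that

$$\omega_k\ge\begin{cases}c\eta/b,&0<|k|\le b/2,\\ c/(L|k|),&b/2<|k|\le T,\\ (1-o(1))/(2L|k|),&L^5\le|k|\le T.\end{cases}\tag{5}$$

The first bound comes from the atom at $K=b$, and the second from $2|k|\le K\le4|k|$. For the third, $\lambda_j(K)\ge(1-o(1))/(LK)$ on $2|k|/L\le K\le L|k|$. The resulting sum is a Riemann sum for $\int_0^\infty\sin^2(\pi/s)\,ds=\pi^2/2$.

*Covariance.* Consider the sum $W$ defined like $W_j$, but over any symmetric band $\mathcal K\subset\{0<|k|\le T\}$. It is the centered average of i.i.d. copies of

$$\frac{\mathbf 1\{J=j\}}{p(1-q)}\int_S\psi(\xi-y)\,dy,\qquad\psi(y)=\sum_{k\in\mathcal K}\frac{e(ky)}{2\pi ik\omega_k}.$$

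By (5), this variable is bounded by $2\|\psi\|_2/p\le L^CN^{-1/4}\sqrt n$.

For an arc $E$, let $z_E(\xi)=\int_E\psi(\xi-y)\,dy$, so that $\sum_Ez_E=0$. Let $z_*$ be the value for the arc containing $\xi(X)$ if $X\in I_j$, and zero otherwise. Given the arcs and $J=j$, the integral over $S$ has mean zero and second moment $q(1-q)\sum_Ez_E^2$ for an untruthful user. For a truthful user, the mean is $(1-q)z_*$ and the second moment increases by $(1-q)(1-2q)z_*^2$. Polarizing and averaging over the arcs gives

$$n\operatorname{Cov}(W(\xi),W(\xi'))=\sigma_j^2\sum_{k\in\mathcal K}\frac{e(k(\xi-\xi'))}{(2\pi k)^2\omega_k}+\frac{1-2q}{p(1-q)}\mathbb E[z_*(\xi)z_*(\xi')]-\mathbb Ez_*(\xi)\,\mathbb Ez_*(\xi').\tag{6}$$

Each arc has probability at most $B/(mK)$, and $K\ge1/q$. Hence

$$\mathbb Ez_*^2\le\frac Bm\,\mathbb E\Big[K^{-1}\sum_Ez_E^2\Big]\le\frac Bm\sum_{k\in\mathcal K}\frac{\min\{q\omega_k,k^{-2}\}}{(2\pi k\omega_k)^2}.\tag{7}$$

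*High frequencies.* For the band of $W_j$ and $\xi=\xi'$, the sum in (6) is $(1+o(1))L^2/\pi^2$. The upper bound is (5), with $|k|<L^5$ contributing $O(L\log L)$. The lower bound follows from Cauchy–Schwarz and $\sum\omega_k\le1$. By (7), $\mathbb Ez_*^2=O(qL\log L)$, so the other terms of (6) are $o(\sigma_j^2L^2)$. Since $m=o(L)$, this proves claim 1.

Apply Bernstein's inequality and a union bound over all cells and the grid with $\mu=L$. With probability at least $1-e^{-y}$, for all $j$,

$$\sqrt n\|W_j\|_\infty\le(1+o(1))\frac{\sigma_jL}\pi\sqrt{2y'}+L^CN^{-1/4}y',\qquad y'=y+L+O(\log L).$$

Integrating the tail proves claim 2.

*Remainder.* Split $0<|k|\le b/2$ into bands $2^s\le|k|<2^{s+1}$. By (5)–(7), band $s$ has $n\operatorname{Var}W\le C2^{-s}Q/(p^2\eta)$. The same maximal bound with $\mu=2$ multiplies its standard deviation by $C\sqrt{s+\log(2m)}$. Summing over $s$ gives the first term of claim 3, plus $o(1)$.

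What remains is the truncation bias. The function $\xi\mapsto F(x)-F((j-1)/m)-\xi P_j$ is periodic and $B$-Lipschitz, vanishes at zero, and has Fourier coefficients $f_{jk}/(2\pi ik)$. Its partial sum has uniform error $O(\log T/T)=o(1/(r\sqrt n))$. ∎

### A Gaussian bound for every posterior

Fix $m\ge1$ and $\delta\in(0,1/8]$. Put $\ell=(1/2-\delta)\log N$ and $\tau=1/\log N$. Let $\mathcal E\subset L_2[0,1]$ consist of the real functions

$$\theta(x)=\theta_j+\sum_{0<|k|\le e^\ell}\theta_{jk}e(k\xi)\quad(x\in I_j),\qquad\sum_j\theta_j=0 .$$

Define

$$\Gamma_j=\frac{\theta_1+\dots+\theta_j}m,\qquad G_j(\xi)=\sum_k\frac{\theta_{jk}}m\frac{e(k\xi)}{2\pi ik},\qquad\Theta(x)=\Gamma_j+G_j(\xi).$$

The density $1+\theta$ has CDF

$$F_\theta(x)=x+\Theta(x)-(1-\xi)\theta_j/m-G_j(0).\tag{8}$$

**The prior.** With $\Sigma=\sum_{0<|k|\le e^\ell}1/|k|\sim2\ell$, let

$$\langle A_0\theta,\theta\rangle=\frac{\delta n}m\sum_j\theta_j^2+\sum_{j,k}\frac{\delta n\iota}{\Sigma|k|}\Big|\frac{\theta_{jk}}m\Big|^2 .$$

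Since $n\iota\ge N$, the variance of $\theta(x)$ under $\gamma_{A_0}$ is $O(\ell e^{2\ell}/N)$, which is at most $N^{-\delta}$ for large $n$. The grid bound then gives $\gamma_{A_0}(\mathcal D/2)\to1$ for $\mathcal D=\{\|\theta\|_\infty\le\tau\}$.

Our prior is $\gamma_{A_0}$ conditioned on $\mathcal D$. For large $n$, every $F_\theta$ in its support lies in $\mathcal P$. Under this prior, with an absolute constant $C$,

$$\sqrt n\,\mathbb E\max_j\frac{|\theta_j|}m\le C\sqrt{\frac{\log(2m)}{m\delta}},\qquad\sqrt n\,\mathbb E\max_j|G_j(0)|=O(\ell/\sqrt\iota)=o(a_n).\tag{9}$$

**The posterior.** Fix any protocol, and let $w_i=g_i(Z,\cdot)/\int g_i(Z,x)\,dx$. By (1), the likelihood is proportional to $\prod_i(1+\langle w_i,\theta\rangle)$. On $\mathcal D$ we have $|\langle w_i,\theta\rangle|\le\tau$.

Extend $-\log(1+u)$ from $[-\tau,\tau]$ to a $C^2$ function $\varphi$ on $\mathbb R$ with $0\le\varphi''\le(1-\tau)^{-2}$. Let $\widetilde\Pi\propto\exp\{-\sum_i\varphi(\langle w_i,\theta\rangle)\}\gamma_{A_0}$. The posterior $\Pi$ is $\widetilde\Pi$ conditioned on $\mathcal D$. The negative log density of $\widetilde\Pi$ has Hessian between $A_0$ and $A$, where

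$$\langle A\theta,\theta\rangle=\langle A_0\theta,\theta\rangle+(1-\tau)^{-2}\sum_i\langle w_i,\theta\rangle^2 .$$

The variance bound on $\theta(x)$ means that $\|\theta\|_\infty^2\le N^{-\delta}\langle A_0\theta,\theta\rangle$. Applying (BL) to $g=\min\{1,(2-2\|\theta\|_\infty/\tau)_+\}$ gives

$$\widetilde\Pi(\mathcal D/2)\,\widetilde\Pi(\mathcal D^c)\le\operatorname{Var}_{\widetilde\Pi}g\le4N^{-\delta}\tau^{-2}\,\widetilde\Pi(\mathcal D).$$

Thus $\Pi(\mathcal D/2)\widetilde\Pi(\mathcal D^c)\to0$. The mean of $\Pi(\mathcal D/2)$ is the prior mass of $\mathcal D/2$, which tends to one. So $\widetilde\Pi(\mathcal D^c)\to0$ in probability.

Let $\bar A$ be the average of $A$ over independent rotations of the $m$ cells. By Lemma A.1, outside a set of transcripts of vanishing probability,

$$\Pi(\mathcal C)\le\gamma_{\bar A}(\|\theta\|_*\le\rho)+o(1),\tag{10}$$

uniformly over rotation-invariant seminorms, $\rho>0$, and sets $\mathcal C$ of diameter at most $2\rho$.

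Averaging leaves the block of $A$ on $(\theta_j)$ unchanged. It replaces everything else by a diagonal form $\sum\alpha_{jk}|\theta_{jk}/m|^2$ with $\alpha_{jk}\ge\delta n\iota/(\Sigma|k|)$. Here $\sum_k\alpha_{jk}$ is $m$ times the trace of $A$ on the oscillating functions of cell $j$. In particular, under $\gamma_{\bar A}$ each $G_j$ has the covariance in Lemma A.2.

**The information constraints.** Let $u_i=w_i-\operatorname{ess\,inf}w_i$, $t_{ij}=\int_{I_j}u_i$ and $t_i=\sum_jt_{ij}$. Then $\operatorname{ess\,inf}w_i=1-t_i$, and (1) gives $0\le u_i\le(e^\epsilon-1)(1-t_i)$. Put

$$p_j=\frac mn\sum_it_{ij},\qquad c_j=\frac mn\sum_it_it_{ij}\le p_j .$$

With the convention $0/0=0$,

$$\sum_i\Big(\sum_jt_{ij}\theta_j\Big)^2\le\frac nm\sum_jc_j\theta_j^2,\qquad m\sum_i\int_{I_j}u_i^2\le(e^\epsilon-1)n(p_j-c_j),\qquad\frac1m\sum_j\frac{p_j^2}{c_j}\le1.\tag{11}$$

The first inequality is Cauchy–Schwarz, and the second is the bound on $u_i$. The third follows by summing $p_j^2/c_j\le(m/n)\sum_it_{ij}/t_i$ over $j$. Since $\langle w_i,\theta\rangle=\langle u_i,\theta\rangle$ on $\mathcal E$, the first two control the blocks of $\bar A$. We also have

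$$\|w_i-1\|_2^2\le(e^\epsilon-1)t_i(1-t_i)-t_i^2\le\iota .\tag{12}$$

Finally, the $p_j$ are asymptotically equal. Given $\theta$ and $Z$, the density of $X_i$ is proportional to $w_i(1+\theta)$. Hence

$$\mathbb P(X_i\in I_j\mid\theta,Z)=(1-t_i)/m+t_{ij}+O(\tau).$$

The fraction of the $X_i$ in $I_j$ tends to $1/m$ in $L_1$, and so does its conditional expectation. Therefore

$$p_j=n^{-1}\textstyle\sum_it_i+o_p(1)\qquad(1\le j\le m).\tag{13}$$

### Proof of Theorem 4.1

By (3) and the continuity of $\Psi$, it suffices to treat subsequences on which $a_n\to a\in[0,\infty]$.

**Upper bound, $a=\infty$.** In Setting A, $\Delta=0$, $\sigma_1^2=1/\iota$ and $\zeta=a_n$. Since $ra_n\to\infty$, claim 3 of Lemma A.3 is $o(a_n)$. The risk is therefore at most $(1+o(1))a_n/\sqrt n$.

**Upper bound, $a=0$.** This follows from the first half of Theorem 4.2(i), proved independently below.

**Upper bound, $0<a<\infty$.** Use Setting B and write $F_j=F(j/m)$. A first-round report is wrong with probability at most $me^{-\epsilon}=o(m^{-2})$. By DKW, $\max_j|\widetilde F_j-F_j|\le m^{-2}$ except with probability $O(e^{-n^{1/3}})$. The exceptional event is negligible, since Lemma A.3 and DKW always bound the conditional risk by $L^C/\sqrt n$.

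Outside that event,

$$\nu_j=(1-\eta)(h(F_j)+o(1))P_j+(1+o(1))\eta/m .\tag{14}$$

It follows that $Q\le C/m$ and $Q_1+\dots+Q_j=pF_j+(1-p)H(F_j)+o(1)$. By (4) and $e^\epsilon-1\sim4\iota$,

$$\zeta_j\le\frac a2\sqrt{\frac1p+\frac1{(1-p)h(F_j)}}+o(1).\tag{15}$$

Represent the $J_i$ as quantile transforms of uniform variables, with empirical process $\mathbb U_n$. Then $\sqrt n\,\Delta(j/m)=\mathbb U_n(Q_1+\dots+Q_j)/p$. Asymptotic equicontinuity of $\mathbb U_n$ and Lemma A.3 give

$$\sqrt n(\widehat F-F)(x)=p^{-1}\mathbb U_n\big(pF_j+(1-p)H(F_j)\big)+\sqrt n\,W_j(\xi)+o(1),\tag{16}$$

where the remainder is small in expected supremum norm. Claim 2 of Lemma A.3, (15), Donsker's theorem and DKW now give

$$\limsup_n\ \sup_{F\in\mathcal P}\sqrt n\,\mathbb E\|\widehat F-F\|_\infty\le\mathbb EM_a(p,h).$$

Take the infimum over $p$ and $h$.

**Lower bound, $a=\infty$.** Take $m=1$. By (12), $\sum_k\alpha_{1k}\le(1+\delta+o(1))n\iota$. For any estimator, the set $\{\theta:\|\widehat F-\mathrm{id}-\Theta\|_\infty\le\rho\}$ has diameter at most $2\rho$ in the invariant seminorm $\|\Theta\|_\infty$. By (8)–(10) and Lemma A.2,

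$$\liminf\sqrt nR_n/a_n\ge(1-2\delta)^{3/2}(1+\delta)^{-1/2}.$$

Let $\delta\to0$.

**Lower bound, $a<\infty$.** Now $\epsilon\to\infty$, so $e^\epsilon-1\sim4\iota$. Put

$$p'=\max_jp_j+2\delta,\qquad c_j'=c_j+(p'-p_j)/2,\qquad d_j=p'-c_j' .$$

By (13), with probability tending to one, $2\delta\le p'-p_j\le3\delta$ and $c_j',d_j\in[\delta,2]$ for all $j$. Fix such a transcript for which (10) also holds.

Let $\mathcal T_j=\sum_{l\le j}1/(mc_l')$ and $\mathcal T=\mathcal T_m$. Cauchy–Schwarz gives $p'^2/c_j'\le p_j^2/c_j+2(p'-p_j)$. By (11),

$$s:=p'^2\,\mathcal T\le1+6\delta .$$

By (11) again, the block of $\bar A$ on $(\theta_j)$ is at most $(1-\tau)^{-2}$ times the form $(n/m)\sum c_j'\theta_j^2$. Under the Gaussian law with that form as precision, the increments $\sqrt n\theta_j/m$ are independent $N(0,1/(mc_j'))$ variables conditioned to sum to zero. Thus $(\sqrt n\,\Gamma_j)_j$ has the law of $(\sqrt{\mathcal T}\,\mathbb B(\mathcal T_j/\mathcal T))_j$.

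Also, $\sum_k\alpha_{jk}\le(4+o(1))n\iota d_j$. By Lemma A.2, with $\gamma_{\bar A}$-probability tending to one, both $\max G_j$ and $\max(-G_j)$ are at least $(1-2\delta)^2a/(2\sqrt{nd_j})$ for every $j$. Anderson's inequality and (10) therefore give, uniformly in $y$,

$$\Pi\big(\sqrt n\|\widehat F-\mathrm{id}-\Theta\|_\infty\le y\big)\le\mathbb P\big((1-2\delta)^2M'\le y\big)+o(1),\qquad M'=\max_j\Big\{\sqrt{\mathcal T}\,\big|\mathbb B(\mathcal T_j/\mathcal T)\big|+\frac a{2\sqrt{d_j}}\Big\}.\tag{17}$$

It remains to compare $M'$ with $M_a$. Set $p=1/(p'\mathcal T)$, and define a step function $h$, equal to $h_j$ on $I_j$, by

$$p+(1-p)h_j=1/(c_j'\mathcal T).$$

Since $c_j'<p'$, we have $0<p<1$, and $h$ is a positive density. Direct calculation gives

$$\frac{\mathcal T_j}{\mathcal T}=p\frac jm+(1-p)H\Big(\frac jm\Big),\qquad\sqrt{\mathcal T}=\frac1{p\sqrt s},\qquad\frac s{d_j}=\frac1p+\frac1{(1-p)h_j}.$$

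So $\sqrt s\,M'$ is $M_a(p,h)$ with the supremum restricted to the points $j/m$. The time steps $\mathcal T_j-\mathcal T_{j-1}$ are at most $1/(m\delta)$. Removing the restriction thus changes $\mathbb EM'$ by at most $C\sqrt{\log(2m)/(m\delta)}$.

Replace each jump of $h$ by a short symmetric linear ramp, and let the ramps shrink. Continuity of $\mathbb B$ and dominated convergence show that $\mathbb EM_a(p,h)\ge\Psi(a)$ for step densities as well.

The variables $M'$ are uniformly integrable, because $c'_j,d_j\ge\delta$. Integrate (17) in $y$, average over transcripts, and use (8) and (9):

$$\liminf\sqrt nR_n\ge\frac{(1-2\delta)^2}{\sqrt{1+6\delta}}\Psi(a)-C\sqrt{\frac{\log(2m)}{m\delta}} .$$

Let $m\to\infty$, and then $\delta\to0$. ∎

### Proof of Theorem 4.2

**Sufficiency.** In Setting C$_\kappa$ we have $p\to1$ and $Q\le B/m$, so $\sqrt n\,\mathbb E\|\mathcal R\|_\infty\to0$. By (4),

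$$\sigma_j^2\le\frac C{(1-p)e^\epsilon}=\frac{C(1-p)}{(\log n)^\kappa}.$$

For $\kappa=3$ this gives $\zeta\to0$, so the $W_j$ terms of Lemma A.3 are $o(n^{-1/2})$ in expected supremum norm. For $\kappa=2$ it gives $\sigma_jL\to0$, so they are $o(n^{-1/2})$ in expected $L_2$ norm.

Next, $p\Delta(j/m)-(\mathbb F_n-F)(j/m)$ is the centered average of

$$\mathbf 1\{\text{user }i\text{ is untruthful}\}\big(\mathbf 1\{J_i\le j\}-\mathbf 1\{X_i\le j/m\}\big).$$

Condition on the set of untruthful users and apply DKW. Together with the binomial fluctuation of their number, this bounds the expected maximum over $j$ by $C\sqrt{(1-p)/n}$. Since $P_j\le B/m\to0$, asymptotic equicontinuity gives

$$\sqrt n\,\mathbb E\|\Delta-(\mathbb F_n-F)\|_\infty\to0$$

uniformly over $\mathcal P$. This proves both positive statements.

**Necessity in (i).** Along a subsequence, $\epsilon\le3\log\log n+c$ for some real $c$. A protocol remains private when its budget is enlarged, so we may assume equality. Then $a_n\to a>0$.

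Take $\delta=1/8$ and fix $m$. Apply (10) with the invariant seminorm $\max G_j-\min G_j$. As in the preceding proof, with $d_j\le2$, this seminorm is at least $(3/4)^2a/\sqrt{2n}>a/(3\sqrt n)$ with $\gamma_{\bar A}$-probability tending to one. Hence, with joint probability tending to one, $\sqrt n(\widehat F-\mathrm{id}-\Theta)$ oscillates by more than $a/3$ on every cell.

By (8) and (9), $\sqrt n(\widehat F-F_\theta)$ oscillates by more than $a/6$ on every cell with probability at least $1-C\sqrt{\log(2m)/m}-o(1)$. A diagonal choice gives $m_n\to\infty$ and $F_n\in\mathcal P$ for which this probability tends to one.

Tightness in $D[0,1]$ would provide a fixed $w>0$ such that, with probability at least $1/2$, the path oscillates by at most $a/6$ on some interval of length $w$. For large $n$, such an interval contains a cell, which is a contradiction.

**Necessity in (ii).** Similarly, assume $\epsilon=2\log\log n+c$, so that $\iota\asymp\ell^2$. Take $m=1$ and $\delta=1/8$. Let $\|\theta\|_*$ be the $L_2$ norm of the part of $G_1$ with frequencies $|k|>\log n$. Under $\gamma_{\bar A}$, Cauchy–Schwarz and (12) give

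$$\mathbb E\|\theta\|_*^2=\sum_{\log n<|k|\le e^\ell}\frac1{(2\pi k)^2\alpha_{1k}}\ge\frac{c'\ell^2}{n\iota}\ge\frac{c''}n .$$

The lower bound on $\alpha_{1k}$ gives $\operatorname{Var}\|\theta\|_*^2=O(\ell^2/(n\iota)^2)=o(n^{-2})$.

By (8) and (10), there are $F_n\in\mathcal P$ under which the part of $\sqrt n(\widehat F-F_n)$ above frequency $\log n$ has norm bounded away from zero, with probability tending to one. Compact subsets of $L_2$ have uniformly vanishing Fourier tails, so the sequence is not tight. ∎

### Proof of Theorem 4.3

Work on the good first-round event. By (15), (16) and Lemma A.3, the statistic is at most the supremum defining $M_a(p,h)$, with $\mathbb U_n$ in place of $\mathbb B$, plus $o_p(1)$. We prove the matching lower bound.

First, for any deterministic sequence of cells $j$ and either sign,

$$\sqrt n\max_\xi(\pm W_j(\xi))\ge\zeta_j-o_p(1).\tag{18}$$

To see this, restrict $\sqrt nW_j$ to the grid with $\mu=L$ and divide by $\sigma_jL/\pi$. Its coordinates have variance $1+o(1)$, and its summands are bounded by $L^Cn^{1/4}$. By (CCK), we may replace it by its Gaussian analogue.

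The last two terms of (6) together form a positive semidefinite kernel. Indeed, $(\mathbb Ez)^2\le P_j\,\mathbb Ez^2$ for every linear combination $z$ of the $z_*(\xi)$, while $P_j\to0$ and $q_j\to0$. So the Gaussian analogue of $\sqrt nW_j$ is $\sigma_jG+G'$. Here $G$ is as in Lemma A.2, with $\alpha_k=\omega_{jk}$, $\mathcal N=1$ and $\ell=L$. The process $G'$ is independent of $G$ and centered, with variance $o(\sigma_j^2L^2)$.

Evaluate at the grid maximizer of $\pm G$. Lemma A.2 and the grid bound give (18), since $\mathbb E\|G\|_\infty=O(L^{3/2})$ and $\zeta_j$ is bounded.

Now fix $t\in[0,1]$. Cells with $P_j<\sqrt\eta/m$ carry total mass at most $\sqrt\eta$, and every cell has mass at most $B/m$. We can therefore choose $j=j_n$ with $P_j\ge\sqrt\eta/m$ and $F_n(j/m)\to t$. For this cell, (14) gives $\nu_j/P_j\to h(t)$, so (15) is asymptotically an equality. By (16) and (18),

$$\sqrt n\|\widehat F-F_n\|_\infty\ge\frac{|\mathbb U_n(pt+(1-p)H(t))|}p+\frac a2\sqrt{\frac1p+\frac1{(1-p)h(t)}}-o_p(1).$$

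This holds simultaneously on any finite set of values of $t$. Let these sets become dense. Donsker's theorem and the continuity of $\mathbb B$ and $h$ complete the proof. ∎
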